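# Trapped eigenstates and the delocalization threshold of a minimal quantum glass model

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Rosenzweig-Porter (BRP) model couples $P$ independent GUE blocks of size $M$ by a GUE matrix of size $N=MP$ whose entries have variance of order $N^{-\gamma}$. Its bulk eigenstates are predicted to spread over all blocks for $\gamma<1+d$, where $M=N^d$. For $0<d<1$ we find how much stronger the coupling must be for this to hold throughout the spectrum. In terms of the coupling variance $\Gamma$ summed over a row, the threshold is $\Gamma=(6\log P/M)^{1/3}$, which corresponds to $\gamma=1+d/3$. At any fixed factor above it, all eigenstates are completely delocalized with high probability. At a fraction $g<1$ of it, some eigenstate keeps weight $1-g+o(1)$ in a single block. No centered complex Gaussian coupling with independent entries and a transitive block variance profile has a lower threshold. For all such couplings at this scale, a discrete Sobolev problem on the network of blocks gives the extreme eigenvalue and, in the trapped phase, the profile of a trapped eigenstate.

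## 1 Introduction

An eigenvector of a Gaussian random matrix is spread evenly over Hilbert space, and this is the standard picture of an eigenstate of a chaotic system. In a glass the Hilbert space is divided into many sectors, each chaotic on its own and weakly connected to the others. One would like to know how strong the connections must be before no state stays behind in its sector.

Barney, Winer, Baldwin, Swingle and Galitski [1] proposed a solvable setting for such questions, building on the Rosenzweig-Porter ensemble as studied in [2]. Their BRP Hamiltonian is $A+V$. Here $A$ is the direct sum of $P$ independent matrices from the Gaussian unitary ensemble (GUE), each of size $M$ and entry variance $1/M$. The coupling $V$ is a GUE matrix of size $N=MP$ and entry variance $\lambda^2N^{-\gamma}$. They computed the spectral form factor, and argued from the golden rule that eigenstates cover all sectors once $\gamma<1+d$. That argument uses the bulk level density. We determine how far its conclusion extends to the whole spectrum, and whether another coupling could do better.

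Call a symmetric stochastic $P\times P$ matrix $S$ a *network* if the permutations preserving it act transitively on the sectors. Let $V$ be a centered Hermitian Gaussian matrix independent of $A$. Its entries are independent up to symmetry and circularly symmetric off the diagonal, with

$$\mathbb E|V_{xy}|^2=\Gamma S_{ij}/M\qquad(x\text{ in sector }i,\ y\text{ in sector }j).$$

The BRP model has $S_{ij}=1/P$ and $\Gamma=\lambda^2N^{1-\gamma}$. Throughout, $M=N^{d+o(1)}$ with $0<d<1$ fixed, and

$$H=\frac{A+V}{\sqrt{1+\Gamma}},\qquad L=\log P,\qquad \varepsilon=\Big(\frac{6L}{M}\Big)^{1/3},\qquad g=\frac{\Gamma}{(1+\Gamma)\varepsilon}.$$

Let $\Pi_i$ project onto sector $i$, and let $w_i(v)=\|\Pi_iv\|^2$. Eigenvectors are normalized, and "whp" means with probability tending to one.

**Theorem 1.** *Fix $\delta\in(0,1)$.*

*(a) For every network, if $\Gamma\le(1-\delta)\varepsilon$, then whp some eigenvector has $\max_iw_i\ge\delta^3/2$.*

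*(b) In the BRP model, if $\Gamma\ge(1+\delta)\varepsilon$, then whp every eigenvector satisfies $\max_x|v_x|^2\le N^{-1+\delta}$.*

*(c) In the BRP model, if $\Gamma/\varepsilon\to g_\infty\in[0,1)$, then whp some eigenvector has $\max_iw_i$ within $\delta$ of $1-g_\infty$.*

Thus for fixed $\lambda$ and $1+d/3<\gamma<1+d$, the BRP model has an eigenstate lying almost entirely in one block. The constant has a simple heuristic origin. The largest eigenvalue of $A$ is near $2+\varepsilon^2/4$, and perturbation theory moves a weight $\Gamma/\varepsilon$ out of its eigenvector. On a general network several sectors can fluctuate together, and this reasoning no longer applies.

Our main result covers every network. Let $E_1$ be the largest eigenvalue of $H$. Since $H$ and $-H$ have the same law, it also describes the ground state energy. Define

$$\mu_*=\max_{f\in\mathbb R^P,\ \|f\|_2=1}\Big[\|f\|_3^2-g\,f^{\mathsf T}(I-S)f\Big].\tag{1}$$

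Let $\Phi\ge0$ be any maximizer, rescaled so that $\|\Phi\|_3=1$.

**Theorem 2.** *Take any sequence of networks with $\Gamma=O(\varepsilon)$, and fix $\delta\in(0,1)$. The following hold whp.*

*(a) $|E_1-2-\varepsilon^2\mu_*^2/4|\le\delta\varepsilon^2$.*

*(b) Every unit vector with $v^*Hv\ge E_1-\delta^2\varepsilon^2$ has $\max_iw_i(v)\le\mu_*+3\delta$.*

*(c) If $\liminf\mu_*>0$, there are an eigenvector $v$ with eigenvalue at least $E_1-\delta\varepsilon^2$ and a symmetry $\pi$ of $S$ such that*

$$\max_i\Big|w_i(v)-\frac{\Phi_{\pi(i)}}{\|\Phi\|_1}\Big|\le\delta .$$

*In particular, $\max_iw_i(v)\ge\mu_*^3-\delta$.*

The closest earlier result is due to Fan, Stone, Yang and Yin [3]. For a fixed number of Wigner blocks with deterministic coupling, they locate an edge transition at $\Gamma\approx M^{-1/3}$, up to small powers of $M$. Here the number of blocks grows, and the transition has a sharp constant that depends on the network. Lee and Schnelli [4] found partially localized extreme eigenvectors, with a weight of the same form as $1-g$, for Wigner matrices deformed by certain bounded i.i.d. potentials. Liu and Zou [5] analyzed the edge diagram expansion for blocks on a lattice. Cipolloni, Erdős and Henheik [6] bound the eigenvectors of an arbitrary matrix plus Wigner noise. We use their bound for Theorem 1(b) only.

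Several ideas in the proof have precedents. Tilting by a quadratic form underlies the large deviation results of [7, 8], which concern deviations of order one. Comparison of moments with those of a homogeneous matrix goes back to [9, 10]. A cubic action for states beyond a square-root edge appears in the nonrigorous instanton calculation of [11]. The difficulty here is that the relevant events have only polynomially small probability, so no power of $N$ may be lost.

Section 2 recalls facts about a single block. Section 3 introduces an auxiliary field and its action. Section 4 bounds the number of states beyond the edge, and Section 5 constructs trapped eigenstates. Section 6 proves Theorem 1 and compares networks. Section 7 concludes.

## 2 Review of the spectral edge

Let $A'$ be one GUE block and $\rho$ the semicircle density on $[-2,2]$. Let $n(x)$ count the eigenvalues of $A'$ above $x$, and put $\bar n(x)=M\int_x^\infty\rho$. We use the following facts, uniformly in $x$.

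- $|\mathbb En(x)-\bar n(x)|\le C$ [12].
- $n(x)$ has the law of a sum of independent Bernoulli variables [13].
- $\operatorname{Var}n(x)\le C\log M$. This is proved in [14] for $x\ge0$ with $M(2-x)^{3/2}\to\infty$. The other cases follow from $\operatorname{Var}n\le\mathbb En$ and symmetry.
- $\mathbb P(n(2+t)>0)\le Ce^{-cMt^{3/2}}$ for $t\ge0$ [15].

Write $[X]_p=(\mathbb E|X|^p)^{1/p}$. Bernstein's inequality gives $[n(x)-\bar n(x)]_p\le C\sqrt{pL}$ for $2\le p=O(L)$. At $x=2+t\varepsilon^2$, Cauchy–Schwarz and the tail bound improve this by a factor $e^{-ct^{3/2}}$. Integrating against $\beta e^{\beta(x-2)}$, we obtain for each fixed $\tau$

$$\Big[\operatorname{tr}e^{\beta(A'-2)}-M\!\int e^{\beta(x-2)}\rho(x)\,dx\Big]_p\le C_\tau\sqrt{pL},\qquad 0\le\beta\le\tau\varepsilon^{-2},\quad 2\le p\le\tau L.\tag{2}$$

The integral is at most $C\beta^{-3/2}$ and is asymptotic to $\beta^{-3/2}/(2\sqrt\pi)$ for large $\beta$.

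## 3 Construction of the effective action

In Sections 3–5 we assume $g\le g_0$ for a constant $g_0\ge1$. The entries of $H$ have variances $T_{ij}/M$, where

$$T=I-\varepsilon g(I-S)$$

is stochastic. Vectors in $\mathbb R^P$ are multiplied entrywise and also act as diagonal matrices, on $\mathbb R^P$ or sectorwise on $\mathbb C^N$. Inequalities between Hermitian matrices are meant as quadratic forms. For $\mu>0$ set

$$K_\mu=\mu+g(I-S),\qquad m=(1+\varepsilon\mu)^{-1/2},\qquad z_\mu=m+\frac1m=2+\frac{\varepsilon^2\mu^2}4+O(\varepsilon^3).$$

Then $m^{-2}-T=\varepsilon K_\mu$, and $\mu K_\mu^{-1}$ is a symmetric stochastic matrix.

### 3.1 The variational problem

Testing (1) on one sector and on a constant vector gives $\mu_*\ge\max(1-g,P^{-1/3})$. The Sobolev constant $s(\mu)=\min_{f\ne0}f^{\mathsf T}K_\mu f/\|f\|_3^2$ satisfies $s(\mu_*)=1$. Since $\|f\|_3\le\|f\|_2$ and $I-S\ge0$,

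$$s(\mu)\ge1+\mu-\mu_*\quad(\mu\ge\mu_*),\qquad s(\mu')\ge\frac{\mu'}{\mu}s(\mu)\quad(\mu'\le\mu).\tag{3}$$

The Euler–Lagrange equation is $K_{\mu_*}\Phi=\Phi^2$. Pairing it with the constant vector and with $\Phi$ gives

$$\mu_*\|\Phi\|_1=\|\Phi\|_2^2\le\mu_*^{-1},\qquad \|\Phi\|_\infty\ge\|\Phi\|_2^{-2}\ge\mu_*.\tag{4}$$

Hence $\|\Phi\|_\infty/\|\Phi\|_1\ge\mu_*^3$. The second variation gives $f^{\mathsf T}K_{\mu_*}f\ge2\sum_i\Phi_if_i^2$ whenever $f\perp\Phi^2$. By the min-max principle, the matrix

$$\Phi^{1/2}K_{\mu_*}^{-1}\Phi^{1/2}\tag{5}$$

has at most one eigenvalue above $1/2$. That eigenvalue is $1$, with unit eigenvector $\Phi^{3/2}$.

### 3.2 Correlation functions

For $f_l\in[0,1]^P$ and $\beta_l\ge0$ with sum $\beta$, let

$$W=\operatorname{tr}\big(\Pi_ie^{\beta_1(H-2)}f_2\,e^{\beta_2(H-2)}\cdots f_n\,e^{\beta_n(H-2)}\big).$$

Expand in powers of $H$, and let $W_0$ be the contribution of the noncrossing Wick pairings to $\mathbb EW$.

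**Lemma 1.** *We have $0\le W_0\le M\int e^{\beta(x-2)}\rho$, with equality on the right when $n=1$. For even $p$ and $\beta$ in the range of (2), $[W-W_0]_p\le C_\tau\sqrt{pL}$.*

*Proof.* By inclusion-exclusion, $\mathbb E|W-W_0|^p$ is a sum over those pairings of $p$ traces in which no trace is paired only with itself and without crossings. Each pairing defines a graph whose vertices are the free indices and whose edges are the pairs.

Its value is a positive coefficient, depending only on $M$, the $\beta_l$ and the pairing, times a sum over sector labels of a product of entries of $T$ and the $f_l$. Every connected component has a vertex whose label is fixed to $i$. Keep the factors of $T$ on a spanning forest rooted at these vertices, and bound all other factors by one. Since $T$ is stochastic, the sum lies in $[0,1]$.

For a single GUE block with $f_l=1$, this sum equals one. So (2) applies. The same comparison gives the statements about $W_0$. ∎

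Let $\Omega$ be the event that

$$\|H\|\le2+2\varepsilon^2\log N,\qquad \frac1M\operatorname{tr}\Pi_i(2+t-H)^{-1}\ge1-C\sqrt t\quad\text{for all }i\text{ and }t\ge4\varepsilon^2\log N.\tag{6}$$

It holds whp. The first bound follows from $\mathbb E\operatorname{tr}e^{(\pm H-2)/\varepsilon^2}\le CPL$ and Markov's inequality. For the second, take $n=1$ and bound the trace below by $\int_0^{\varepsilon^{-2}}e^{-\beta t}W\,d\beta$. The term $W_0$ contributes at least $M(1-\sqrt t-C\varepsilon)$. Lemma 1 with $p\approx2\log N$ shows that whp $\int_0^{\varepsilon^{-2}}|W-W_0|\,d\beta\le CM\varepsilon$ for all $i$.

At $\beta=\tau\varepsilon^{-2}$ we have $W_0\asymp L$, so $W/W_0\to1$ in probability. Therefore $e^{\beta(E_1-2)}\ge W(2\beta)/W(\beta)\to2^{-3/2}$. As $\tau$ is arbitrary, whp

$$E_1\ge2-o(\varepsilon^2).\tag{7}$$

**Lemma 2.** *Fix $\mu>\mu'>0$, and put $G=(z_\mu-H)^{-1}$ and $K=K_\mu$. Restricted to the event $E_1\le z_{\mu'}$, the following quantities tend to zero in mean square, uniformly in $i$ and $f,f'\in[0,1]^P$:*

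$$\frac1\varepsilon\Big(\frac1M\operatorname{tr}\Pi_iG-m\Big),\qquad \frac\varepsilon M\operatorname{tr}(\Pi_iGfG)-(K^{-1}f)_i,$$

$$\frac{\varepsilon^3}M\operatorname{tr}(\Pi_iGfGf'G)-\big(K^{-1}[(K^{-1}f)(K^{-1}f')]\big)_i .$$

*Proof.* A trace with $n$ resolvents carries the normalization $\varepsilon^{2n-3}/M$. Replace each $G$ by $G^{[\tau]}=\int_0^{\tau/\varepsilon^2}e^{\beta(H-z_\mu)}d\beta$, where $\tau\ge1$. By Lemma 1, the normalized trace then differs from its noncrossing part by $O_\tau(L^{-1/2})$ in $[\cdot]_2$.

On the given event $\|G\|\le C\varepsilon^{-2}$. The difference $G-G^{[\tau]}\ge0$ is a function of $H$ bounded by both $e^{-c\tau}G$ and $C\varepsilon^2e^{-c\tau}G^2$. Estimating the two outer resolvents in Hilbert–Schmidt norm when $n\ge2$, we see that the replacement costs at most

$$Ce^{-c\tau}\frac\varepsilon M\operatorname{tr}\Pi_iG^2 .$$

Here $(\varepsilon/M)\operatorname{tr}\Pi_iG^2$ is bounded in mean square, because $G^2\le C(G^{[1]})^2$. The noncrossing part changes by $O(e^{-c\tau})$, because $W_0\le CM\beta^{-3/2}$. We may therefore let $\tau\to\infty$ after $N\to\infty$.

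Finally, let $x_i(t)$ be the noncrossing part of $M^{-1}\operatorname{tr}\Pi_i(z_\mu-tf-H)^{-1}$. Splitting at the partner of the first $H$ gives $1/x_i=z_\mu-tf_i-(Tx)_i$. Thus

$$x=m+t\varepsilon^{-1}K^{-1}f+t^2(m\varepsilon)^{-3}K^{-1}(K^{-1}f)^2+\cdots .$$

The noncrossing part of the third trace is symmetric in $f,f'$ by reflection, so polarization completes the proof. ∎

### 3.3 The joint density of matrix and field

Fix $\mu$ and write $z=z_\mu$. For $\psi\in\mathbb C^N$ define $\psi_i$, $b_i$ and $\phi_i$ by

$$\psi_i=\Pi_i\psi,\qquad b_i=\|\psi_i\|^2/M=m(1+\varepsilon\phi_i).$$

Consider the infinite measure $d\mathfrak m=\mathbb P(dH)\,e^{-\psi^*(z-H)\psi}\,d\psi$, and set

$$B(\psi)=\frac1M\sum_{ij}T_{ij}\psi_i\psi_j^*,\qquad F(b)=M\sum_i(zb_i-\log b_i)-\frac M2b^{\mathsf T}Tb.$$

For deterministic $\xi\in\mathbb R^P$ put

$$\psi^\xi=e^{\varepsilon\xi/2}\psi,\qquad b^\xi=e^{\varepsilon\xi}b,\qquad H^\xi=H+B(\psi^\xi)-B(\psi).$$

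Then for every function $\mathcal F\ge0$,

$$\int\mathcal F(H,\psi)\,d\mathfrak m=\int\mathcal F(H^\xi,\psi^\xi)\,e^{F(b)-F(b^\xi)}\,d\mathfrak m.\tag{8}$$

Indeed, $\psi^*H\psi$ is Gaussian with variance $Mb^{\mathsf T}Tb$, and its covariance with $H$ is $B(\psi)$. In the variables $X=H-B(\psi)$ and $\psi$, the measure is therefore

$$\mathbb P(dX)\exp\Big(-Mz\sum_ib_i+\frac M2b^{\mathsf T}Tb\Big)d\psi.$$

Our map fixes $X$ and has Jacobian $\prod_i(b_i^\xi/b_i)^M$, which proves (8).

Using $zm=1+m^2$ and $M\varepsilon^3=6L$, direct differentiation gives the exact formula

$$\frac{d}{dt}F(b^{t\xi})=6Lm^2\sum_i\xi_i\Big[\mu\phi_i-\phi_i^2+g(1+\varepsilon\phi_i)\big(\phi_i-(S\phi)_i\big)\Big],\tag{9}$$

where $\phi$ is evaluated at $b^{t\xi}$. For bounded $\phi$ the bracket is $\partial_iJ+O(\varepsilon)$, with the effective action

$$J(\phi)=\tfrac12\phi^{\mathsf T}K_\mu\phi-\tfrac13\sum_i\phi_i^3 .$$

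## 4 The number of tail states

To bound sector weights as well as eigenvalues, we allow a small energy shift on a sparse random set of sectors.

**Proposition 3.** *Fix $\mu>0$, $h\in[0,1]$ and $0<r<R<\liminf s(\mu)$. Independently of $H$, let $\mathcal C$ contain each sector independently with probability $P^{-6hR}$. Let $\mathcal N$ count the eigenvalues of*

$$\hat H=H+h\varepsilon^2\sum_{i\in\mathcal C}\Pi_i$$

*above $z_\mu+\varepsilon^2/L$. Then $\mathbb E[\mathcal N;\Omega]\le L^CP^{1-r^3}$.*

The idea is to confine $\psi$ by a steep wall. Eigenvalues above $z$ push the field against the wall, while (8) shows that the wall is rarely reached.

### 4.1 The confined field

By (3), choose $\kappa\in(0,\mu/2)$ with $s(\mu-2\kappa)\ge R$ for large $N$. Choose a constant $a\ge1$ with $P^{a(R^3-r^3)}\ge N^2$. Let $k\ge1$ be a large constant, fixed in Section 4.3, and set

$$\alpha=\frac{\mu\kappa}{8g_0},\qquad k_0=\lceil R^3/\alpha^3\rceil,\qquad \eta=\frac{\alpha^3}{kR^3}.$$

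Call a link *strong* if $S_{ij}\ge\eta$. The graph of strong links has degree at most $1/\eta$. Let $B_o$ be its ball of radius $k_0$ about $o$. Put $\chi_{oj}=1$ for $j\in B_o$ and $\chi_{oj}=S_{oj}/(k\eta)$ otherwise. The matrix $\chi$ is symmetric and has bounded row sums. Define

$$u_j=(\phi_j-\kappa)_+,\qquad Q_o=\sum_j\chi_{oj}u_j^3,\qquad \theta_o=P^{a(Q_o-r^3)},\qquad U=\sum_o\theta_o .$$

Split $Q_o=Q_o^{\rm in}+Q_o^{\rm out}$ according to whether $j\in B_o$. Angle brackets denote the average in the probability measure

$$\mathcal Z(H)^{-1}\exp\big(-\psi^*(z-\hat H)\psi-U\big)\,d\psi .$$

On $\Omega$ we have $\|z-\hat H\|\le5$. Integrating over the region where all $b_i\le1/2$ gives $\mathcal Z\ge e^{-CN}$. Also $U/2\ge6\|\psi\|^2-CN$. Hence

$$\langle e^{U/2}\rangle\le e^{CN}\quad\text{on }\Omega.\tag{10}$$

In particular the region $\mathcal K=\{\max_oQ_o\le R^3\}$ satisfies $\langle1_{\mathcal K^c}\rangle\le e^{-N^2/3}$ on $\Omega$.

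### 4.2 The probability of reaching the wall

For deterministic $\xi\ge0$, put $\bar\xi=(I-2\varepsilon^2g^2S)^{-1}\xi$ and $b'=e^{-\varepsilon\bar\xi}b$. Since $2\varepsilon^2g^2S\bar\xi\le\bar\xi$ entrywise, every real vector $x$ satisfies

$$x^{\mathsf T}\bar\xi Tx\ge\big(\tfrac34-\varepsilon g\big)\sum_i\bar\xi_ix_i^2-\varepsilon^2g^2\sum_j(S\bar\xi)_jx_j^2\ge0 .$$

Thus $e^{-t\bar\xi}Te^{-t\bar\xi}$ decreases in $t$. It follows that $H^{-\bar\xi}\le H$, and so $\mathcal Z(H^{-\bar\xi})\le\mathcal Z(H)$. For fixed $\mathcal C$, apply (8) with the vector $-\bar\xi$ to

$$\mathcal F=\mathcal Z(H)^{-1}\exp\Big(-U+Mh\varepsilon^2\sum_{i\in\mathcal C}b_i\Big),$$

whose integral is one. We get

$$\mathbb E\Big\langle\exp\Big(F(b)-F(b')+U(b)-U(b')-Mh\varepsilon^2\sum_{i\in\mathcal C}(b_i-b_i')\Big)\Big\rangle\le1.\tag{11}$$

Call sector $j$ *high* if $u_j\ge\alpha$, and *low* otherwise. Call a set $\Lambda$ *closed* if it contains every high sector strongly linked to one of its members.

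**Lemma 4.** *Let $\psi\in\mathcal K$, let $\Lambda$ be a closed set of bounded size, and let $\xi$ be $u1_\Lambda$ rounded down to multiples of $1/L$. Then*

$$F(b)-F(b')\ge L\sum_{j\in\Lambda}u_j^3-O(1).$$

*Proof.* Write $\phi=\phi^+-\phi^-$, so that $\phi^+\le C$ and $\phi^-\le1/\varepsilon$. First lower the field by $\xi$. By (9), $F/(6Lm^2)$ decreases by

$$J(\phi^+)-J(\phi^+-\xi)+(1+O(\varepsilon))\,g\,\xi^{\mathsf T}S\phi^-+O(\varepsilon).$$

Next lower it by $\bar\xi-\xi$, which equals $2\varepsilon^2g^2S\xi$ up to $O(\varepsilon^4)$ in $\ell^1$. The bracket in (9) is at least $-C(1+\phi_i^-)^2$. This step therefore loses at most $C\varepsilon g^2\xi^{\mathsf T}S\phi^-+O(\varepsilon)$, and the first of these terms is absorbed by the gain above.

Rounding changes $J$ by $O(1/L)$. So it suffices to prove that $J(\phi^+)-J(\phi^+-\xi)\ge\|\xi\|_3^3/6$ for $\xi=u1_\Lambda$.

The vector $\phi^+-\xi$ equals $\kappa$ on the support of $\xi$ and is everywhere at most $\kappa+u-\xi$. Expanding $J$ gives

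$$J(\phi^+)-J(\phi^+-\xi)\ge\frac{\mu\kappa}2\|\xi\|_1-g\,\xi^{\mathsf T}S(u-\xi)+\frac12\xi^{\mathsf T}K_{\mu-2\kappa}\xi-\frac13\|\xi\|_3^3.\tag{12}$$

Divide the sectors into *pieces*: the components of the high sectors under strong links, and the individual low sectors. Each $B_o$ contains at most $k_0$ high sectors. Hence a piece lies within distance $k_0-1$ of any of its members, and $u$ has $\ell^3$ norm at most $R$ on it. Moreover, for every $i$,

$$\sum_{j\text{ low}}S_{ij}u_j\le\alpha,\qquad \sum_{j\text{ high},\ S_{ij}<\eta}S_{ij}u_j\le\frac{k\eta\,Q_i}{\alpha^2}\le\alpha .$$

Since $\Lambda$ is closed, $\xi^{\mathsf T}S(u-\xi)\le2\alpha\|\xi\|_1$. The terms of $\xi^{\mathsf T}S\xi$ joining different pieces total at most $3\alpha\|\xi\|_1$. The first term of (12), which is $4g_0\alpha\|\xi\|_1$, absorbs both losses. A piece on which $\xi$ has $\ell^3$ norm $y\le R$ then contributes at least $Ry^2/2-y^3/3\ge y^3/6$. ∎

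Fix $o$. Independently of everything else, choose a random set $\mathcal J$ of bounded size that contains $B_o$ and contains each $j\notin B_o$ with probability $S_{oj}/\eta$. For instance, lay intervals of these lengths end to end and select those met by a randomly shifted copy of $\mathbb Z$.

On $\mathcal K$, the smallest closed set $\Lambda\supset\mathcal J$ lies within distance $k_0$ of $\mathcal J$. Given $\mathcal J$, there are thus at most $L^C$ possible vectors $\xi$ in Lemma 4. We sum (11) over them and use three observations.

- On $\mathcal K$, the term involving $\mathcal C$ has size at most $6hRL\,|\mathcal C\cap\operatorname{supp}\xi|+o(1)$. The exponential of this bound has bounded mean over $\mathcal C$.
- Every $\theta_j$ decreases from $b$ to $b'$. If $Q_o^{\rm out}\le r^3/2$, then $\theta_o(b')\le1$, because $B_o\subset\Lambda$.
- The mean of $\sum_{j\in\mathcal J}u_j^3$ over $\mathcal J$ is $Q_o^{\rm in}+kQ_o^{\rm out}$.

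Jensen's inequality in $\mathcal J$ now gives

$$\mathbb E\Big\langle1_{\mathcal K}\exp\Big(LQ_o^{\rm in}+kLQ_o^{\rm out}+\theta_o1\{Q_o^{\rm out}\le r^3/2\}\Big)\Big\rangle\le L^C .$$

Let $\mathcal G=\{\max_o\theta_o\le kL\}\subset\mathcal K$. Where $\theta_o>kL$, the exponent is at least $kL\min(1,r^3/2)$. On $\mathcal G$ we have $\theta_o\le kLP^{Q_o-r^3}$. Summing over $o$, we conclude that

$$\mathbb E[\langle1_{\mathcal G^c}\rangle;\Omega]\le L^CP^{1-k\min(1,r^3/2)},\qquad \mathbb E\langle U1_{\mathcal G}\rangle\le L^CP^{1-r^3}.\tag{13}$$

### 4.3 From the wall to the spectrum

We work on $\Omega$ and first dispose of $\mathcal G^c$. For large $N$, each integrand below is at most $N^{C_0}(1+U)^{C_0}$, and each weight by which we divide is at least $P^{-ar^3}$. Neither $C_0$ nor $a$ depends on $k$. By (10), the moments of $U$ are polynomially bounded in $N$.

By (13), Markov's inequality and Cauchy–Schwarz, we can therefore fix $k$ so large that, outside an event of probability $N^{-1}P^{-r^3}$, the region $\mathcal G^c$ changes each estimate below by less than $N^{-10}P^{-r^3}$. We omit these terms. The exceptional event is harmless because $\mathcal N\le N$.

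Let $\varpi$ be one of the weights $\theta_o$ or $\theta_o(1+u_j^2)$. Reweighting by $\varpi$ produces a density proportional to $e^{-\mathcal V}$, where

$$\mathcal V=\psi^*(z-\hat H)\psi+U-\log\varpi .$$

In this measure, let $\Sigma$ be the mean of $\psi\psi^*$ and $\mathcal I$ the mean of the complex Hessian $\partial_{\bar\psi}\partial_\psi\mathcal V$. Put $\sigma=\partial_{\bar\psi}\mathcal V$. Integration by parts shows that $\sigma\psi^*$ has mean $I$ and $\sigma\sigma^*$ has mean $\mathcal I$. This gives the Cramér–Rao inequality $\Sigma\ge\mathcal I^{-1}$.

The complex Hessian of $U$ is

$$\sum_iD_i\Pi_i+\frac1{M^2}\sum_{ij}\frac{\partial^2U}{\partial b_i\partial b_j}\psi_i\psi_j^*,\qquad D_i=\frac{a\varepsilon^2}{2m}\sum_o\chi_{oi}\theta_ou_i^2 .$$

On $\mathcal G$ we have $D_i\le CL\varepsilon^2$. The coefficients of $\psi_i\psi_j^*$ are nonnegative with row sums at most $CL\varepsilon^4$, so the second term is at most $CL\varepsilon^4\sum_i\psi_i\psi_i^*$. The Hessian of $-\log(1+u_j^2)$ obeys the same upper bound, and $-\log\theta_o$ is concave in $\psi$. Therefore

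$$\Sigma\ge G(t):=(2+t-\hat H)^{-1},\qquad t=CL\varepsilon^2(1+Y),\qquad Y=\varepsilon^2\max_i\|\Pi_i\Sigma\Pi_i\|.$$

We take $C$ large enough that $t\ge8\varepsilon^2\log N$.

The wall gives $\operatorname{tr}\Pi_i\Sigma\le M(1+C\varepsilon)$. With (6) and $\hat H\ge H$, this yields

$$\operatorname{tr}\Pi_i\big(\Sigma-G(2t)\big)\le CM\sqrt t .$$

Since $\Sigma-G(2t)\ge0$, it follows that $Y\le1+CL^{3/2}\sqrt{1+Y}$. Hence $Y\le CL^3$ and $M\sqrt t\le CL^3\varepsilon^{-2}$.

Let $\mathcal P$ project onto the eigenvalues counted by $\mathcal N$, and put $\Delta=\Sigma-G(t)(I-\mathcal P)\ge0$. Checking each eigenvalue shows that $G(t)(I-\mathcal P)\ge2G(2t)-G(t)$. Thus $\Delta\le2(\Sigma-G(2t))$, and $\operatorname{tr}\Pi_i\Delta\le CL^3\varepsilon^{-2}$. Also $\Sigma\mathcal P=\Delta\mathcal P$, so Cauchy–Schwarz gives

$$|\operatorname{tr}(\mathcal P\Pi_i\Sigma)|^2\le\operatorname{tr}(\Pi_i\Delta)\,\operatorname{tr}(\Pi_i\mathcal P\Sigma\mathcal P).$$

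In terms of the original average, this reads

$$\big|\langle\varpi\,\psi^*\mathcal P\Pi_i\psi\rangle\big|^2\le CL^3\varepsilon^{-2}\,\langle\varpi\rangle\,\langle\varpi\|\Pi_i\mathcal P\psi\|^2\rangle .\tag{14}$$

Finally, integration by parts in the unweighted measure gives

$$\mathcal N=\langle\psi^*\mathcal P(z-\hat H)\psi\rangle+\sum_i\langle D_i\,\psi^*\mathcal P\Pi_i\psi\rangle .$$

Write $\theta_ou_i^2=\theta_o(1+u_i^2)-\theta_o$, apply (14) to both weights, and use Cauchy–Schwarz in the sum over $o$ and $i$. With $X=\varepsilon^2\langle\|\mathcal P\psi\|^2\rangle$, we obtain

$$\mathcal N\le-\frac XL+CL^2\sqrt{X\langle U1_{\mathcal G}\rangle}\le CL^5\langle U1_{\mathcal G}\rangle .$$

Together with (13), this proves Proposition 3. ∎

### 4.4 The infinite matrix size limit

To prove Theorem 2 we may pass to a subsequence along which $\mu_*\to\mu_\infty$. Take $\mu=\mu_\infty+\delta$ and $h=\delta/2$. By (3), we may take $r<R$ arbitrarily close to $1+\delta$ from below. Since $1+3\delta(1+\delta)<(1+\delta)^3$, we can arrange that $1+6hR<r^3$.

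If some $H+h\varepsilon^2\Pi_o$ has an eigenvalue above $z_\mu+\varepsilon^2/L$, then $\mathcal N\ge1$ with conditional probability at least $P^{-6hR}$. Proposition 3 therefore shows that whp, for all sectors $o$ and unit vectors $v$,

$$v^*Hv+\tfrac12\delta\varepsilon^2w_o(v)\le z_{\mu_\infty+\delta}+\varepsilon^2/L.\tag{15}$$

Since $\delta$ is arbitrary, this proves the upper bound in Theorem 2(a). Combined with the lower bound in (a), it proves (b). If $\mu_\infty=0$, that lower bound is (7).

If $\mu_\infty>0$, apply Proposition 3 with $h=0$, $\mu=0.98\mu_\infty$ and $r=0.97$. It gives, whp,

$$\#\{\text{eigenvalues of }H\text{ above }z_{0.99\mu_\infty}\}\le P^{1/10}.\tag{16}$$

## 5 The trapped eigenstates

Assume $\mu_\infty>0$, fix a small $\delta$, and take $\mu=\mu_\infty+\delta^3$ and $z=z_\mu$. In this section constants do not depend on $\delta$, but the rate of an $o(1)$ term may.

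We work on the event where (16) holds and $E_1\le z_{\mu_\infty+\delta^3/2}$. It has probability tending to one and is invariant under the symmetries of $S$. Set $G=(z-H)^{-1}$ and $\hat G=\varepsilon^2G$. Let $\mathcal P$ project onto the eigenvalues in (16), and put $\bar{\mathcal P}=I-\mathcal P$. Then $\|\hat G\bar{\mathcal P}\|\le C$.

### 5.1 Planting a state

Given $H$, draw $\psi$ from the complex Gaussian law with covariance $G$. Independently draw $t$ uniformly from $[1-2\delta,1-\delta]$. For each sector $o$, choose an image $\Phi^{(o)}$ of the maximizer under a symmetry of $S$, with its maximum at $o$.

Fix $o$ and write $\Phi=\Phi^{(o)}$. We study $H_t=H^{t\Phi}$. The estimates in this subsection hold whp, uniformly in $t$. Define

$$x_i=(\varepsilon/M)^{1/2}G^{1/2}\psi_i,\qquad y=\hat G^{1/2}\sum_i\Phi_i^2x_i .$$

In mean square, uniformly in $i,j$ and $f\in[0,1]^P$,

$$\phi_i\to0,\qquad x_i^*x_j-(K_\mu^{-1})_{ij}\to0,\qquad y^*fy-f^{\mathsf T}K_\mu^{-1}(K_\mu^{-1}\Phi^2)^2\to0.\tag{17}$$

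To see this, recall that $\psi^*Z\psi$ has mean $\operatorname{tr}ZG$ and variance $\operatorname{tr}(ZGZ^*G)$. The means are given by Lemma 2. For a form whose mean is a trace with $n$ resolvents as in that lemma, the normalized variance is at most

$$(\varepsilon^{2n-3}/M)^2\,\|G\|^{2n-2}\operatorname{tr}\Pi_iG^2,$$

which has expectation $O_\delta(1/L)$. The last expression in (17) is a sum of such forms with the summable coefficients $\Phi_i^2$.

**Cost.** Insert the first limit of (17) into (9), using $\|\Phi\|_1\le C$. For small $\delta$,

$$F(b^{t\Phi})-F(b)=6L\big(J(t\Phi)+o(1)\big)=L\big(3t^2-2t^3+O(\delta^3)\big)\le(1-\delta^2)L.\tag{18}$$

**The new resolvent.** Put

$$\mathcal T_t=G^{1/2}(H_t-H)G^{1/2}=\frac1\varepsilon\sum_{ij}T_{ij}\big(e^{\varepsilon t(\Phi_i+\Phi_j)/2}-1\big)x_ix_j^*,\qquad \mathcal T=\sum_i\Phi_ix_ix_i^* .$$

The coefficients of $x_ix_j^*$ in $\mathcal T_t-t\mathcal T$, and their $t$-derivatives, are bounded by $C\varepsilon(I+S)_{ij}(\Phi_i+\Phi_j)$. Hence $\mathcal T_t=t\mathcal T+o(1)$ and $\partial_t\mathcal T_t=\mathcal T+o(1)$ in trace norm.

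The nonzero spectrum of $\mathcal T$ is that of the matrix $(\sqrt{\Phi_i\Phi_j}\,x_i^*x_j)$. By (17), this matrix is within $O(\delta^3)$ of (5) in operator norm, and $\operatorname{tr}\mathcal T\le C$. So $\mathcal T$ has an eigenvalue $\nu=1+O(\delta^3)$ with unit eigenvector $\sum_i\Phi_i^2x_i+O(\delta^3)$. Its other eigenvalues are at most $2/3$. Consequently

$$H_t<z,\qquad \frac{\det(z-H_t)}{\det(z-H)}=\det(I-\mathcal T_t)\ge c\delta.\tag{19}$$

Write $\hat G_t=\varepsilon^2(z-H_t)^{-1}=\hat G^{1/2}(I-\mathcal T_t)^{-1}\hat G^{1/2}$.

**Decoupling from the existing tail states.** By (16) and transitivity, $\operatorname{tr}\Pi_i\mathcal P$ has expectation at most $P^{-9/10}$ on our event. The conditional mean of $\|\mathcal Px_i\|^2$ is at most $(\varepsilon/M)\|G\|^2\operatorname{tr}\Pi_i\mathcal P$. Markov's inequality gives $\|\mathcal Py\|=o(1)$ and $\sup_t\|\mathcal P\mathcal T_t\|=o(P^{-2/5})$. Therefore

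$$\hat G_t=\hat G\mathcal P+\bar{\mathcal P}\hat G_t\bar{\mathcal P}+O(P^{-2/5}).\tag{20}$$

**The planted state.** From the spectrum of $\mathcal T$ and $\|\hat G\bar{\mathcal P}\|\le C$, we get

$$\bar{\mathcal P}\hat G_t\bar{\mathcal P}=\frac{y'y'^*}{1-t\nu}+O(1),\qquad y'=y+O(\delta^3).$$

Since $K_{\mu_*}^{-1}\Phi^2=\Phi$, (17) gives $y^*fy=f^{\mathsf T}\Phi+O(\delta^3)$. Partition the sectors into $O(1/\delta)$ classes, each either a single sector or of total $\Phi$-mass at most $2\delta$. Taking for $f$ the constant vector and the class indicators yields

$$\|y\|^2=\|\Phi\|_1+O(\delta^3),\qquad \max_i|w_i(y)-\Phi_i|\le C\delta .$$

Thus $\bar{\mathcal P}\hat G_t\bar{\mathcal P}$ has one eigenvalue $\ell(t)\ge1+1/(4\delta)$, and all its other eigenvalues are at most $C$. The corresponding eigenvector $v_t$ satisfies

$$\max_i\big|w_i(v_t)-\Phi^{(o)}_i/\|\Phi\|_1\big|\le C_1\delta.\tag{21}$$

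**Avoiding resonances.** Since $\mathcal T(I-t\mathcal T)^{-2}\ge(I-t\mathcal T)^{-1}-I$, we have $\partial_t\hat G_t\ge\hat G_t-\hat G-o(1)$. Hence $\ell'(t)\ge\ell(t)-C\ge1$. The matrix $\hat G\mathcal P$ has at most $P^{1/10}$ nonzero eigenvalues. So, except for a fraction $O(P^{-1/10}/\delta)$ of the values of $t$, the eigenvalue $\ell(t)$ is at distance at least $2P^{-1/5}$ from all of them.

### 5.2 Summing over sectors

Say that a unit vector *fits $o$ to accuracy $x$* if it satisfies (21) with $x$ on the right. For a matrix $H'<z$, call $o$ *marked* if $\varepsilon^2(z-H')^{-1}$ has a simple eigenvalue with the following properties:

- it is at least $1/(4\delta)$;
- it is at distance at least $P^{-1/5}$ from the rest of the spectrum;
- its eigenvector fits $o$ to accuracy $2C_1\delta$.

By (20) and the perturbation theory of an isolated eigenvalue, $o$ is whp marked for $H_t$.

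Let $\mathcal B$ be the event that $\hat G$ has no eigenvector with eigenvalue at least $1/(5\delta)$ that fits some sector to accuracy $3C_1\delta$. Suppose that $\mathcal B$ and the estimates of Section 5.1 hold. An eigenvector that marks a sector for $H_t$ is within $O(P^{-1/5})$ of an eigenvector of the direct sum in (20) with a simple eigenvalue. The latter vector lies in the range of $\mathcal P$ or of $\bar{\mathcal P}$. The event $\mathcal B$ excludes the first case, so it is $v_t$.

By (4), $v_t$ then has weight at least $\mu_*^3/2$ in every marked sector. Hence $H_t$ has at most $2\mu_*^{-3}$ marked sectors.

Let $\mathcal E_o$ be the set of matrices $H'<z$ for which $o$ is marked and at most $2\mu_*^{-3}$ sectors are marked. Apply (8) with $\xi=t\Phi^{(o)}$ to

$$\mathcal F=\pi^{-N}1_{\mathcal E_o}(H)\det(z-H),$$

and average over $t$. Using (18) and (19),

$$\mathbb P(H\in\mathcal E_o)\ge\mathbb E\Big[1_{\mathcal E_o}(H_t)\det(I-\mathcal T_t)\,e^{F(b)-F(b^{t\Phi})}\Big]\ge c\delta\,P^{-1+\delta^2}\big(\mathbb P(\mathcal B)-o(1)\big).$$

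The error is uniform in $o$ by transitivity. The left sides sum over $o$ to at most $2\mu_*^{-3}$. Therefore $\mathbb P(\mathcal B)\to0$.

So whp $H$ has an eigenvalue at least $z-5\delta\varepsilon^2$ whose eigenvector fits some sector to accuracy $3C_1\delta$. Since $\delta$ is arbitrarily small, this and (15) give Theorem 2(c) and the remaining lower bound in (a). Theorem 2 is proved. ∎

## 6 The block Rosenzweig-Porter model

### 6.1 Below the threshold

Theorem 1(a) follows from Theorem 2(c) and $\mu_*\ge1-g$.

For Theorem 1(c), the bound (4) gives $\Phi^{\mathsf T}S\Phi=\|\Phi\|_1^2/P\to0$. Hence

$$1=\Phi^{\mathsf T}K_{\mu_*}\Phi=(\mu_*+g)\|\Phi\|_2^2-o(1).$$

Both factors on the right are at least one, so both tend to one. By (4), $\|\Phi\|_\infty\to1$ and $\|\Phi\|_1\to1/(1-g_\infty)$. Theorem 2(c) now gives the claim. Since $\mu_*\to1-g_\infty$, the weight obtained also saturates Theorem 2(b).

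### 6.2 Above the threshold

We use the following consequence of [6, Corollary 2.4]. Let $A$ be deterministic, with eigenvalues $a_k$ and eigenvectors $e_k$, and let $\|A\|/\sqrt\Gamma$ be at most a fixed power of $N$. Let $V$ be GUE with entry variance $\Gamma/N$. For $\operatorname{Im}z>0$, let $\omega(z)$ be the solution in the upper half-plane of

$$\omega=z+\frac\Gamma N\sum_k\frac1{a_k-\omega}.$$

Then for each $\tau>0$, with probability tending to one uniformly in $A$, every eigenvector $v$ of $A+V$ and every coordinate $x$ satisfy

$$|v_x|^2\le N^\tau\sup_z\frac{\sum_k|e_k(x)|^2\,|a_k-\omega(z)|^{-2}}{\sum_k|a_k-\omega(z)|^{-2}}.\tag{22}$$

Taking imaginary parts in the equation for $\omega$ gives

$$\frac\Gamma N\sum_k|a_k-\omega(z)|^{-2}<1.\tag{23}$$

We condition on the block matrix $A$. Theorem 2(a) with $\Gamma=0$ shows that whp its spectrum lies in $I_0=[-z_{1+\delta/4},z_{1+\delta/4}]$. Its eigenvectors are Haar distributed within each block, so whp $|e_k(x)|^2\le CL/M$ for all $k,x$.

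Apply Bernstein's inequality at the points of $[-2,2]$ where $\bar n$ is an integer, and interpolate by monotonicity. Whp the counting function of every block is uniformly within $CL$ of $\bar n$, and their average is uniformly within $C$ of $\bar n$.

Fix $c>0$ with $z_{1+\delta/4}+2c\varepsilon^2\le z_{1+\delta/2}$, and put $\Xi(\omega)=\int|x-\omega|^{-2}\rho(x)\,dx$. Suppose that $\ell=\operatorname{dist}(\omega,I_0)\ge c\varepsilon^2$. Then $|x-\omega|^{-2}$ has variation at most $2/\ell^2$ on $I_0$. The semicircle has mass at least $c'\varepsilon^3$ within $2\varepsilon^2$ of any point of $I_0$, so $M\,\Xi(\omega)\ge c''L/\ell^2$. Integration by parts gives

$$\sum_{k\text{ in one block}}|a_k-\omega|^{-2}\le CM\,\Xi(\omega),\qquad \sum_k|a_k-\omega|^{-2}=(1+O(1/L))\,N\,\Xi(\omega).\tag{24}$$

For such $\omega$, the ratio in (22) is at most $CL/N$.

It remains to exclude $\operatorname{dist}(\omega(z),I_0)<c\varepsilon^2$. In that case set $\omega'=\operatorname{Re}\omega(z)+ic\varepsilon^2$, and write $\omega'=\zeta+1/\zeta$ with $|\zeta|<1$. Then

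$$|\zeta|+|\zeta|^{-1}=\tfrac12\big(|\omega'-2|+|\omega'+2|\big)\le z_{1+\delta/2},\qquad \Xi(\omega')=\frac1{|\zeta|^{-2}-1}\ge\frac1{(1+\delta/2)\varepsilon}.$$

Since $|a_k-\omega(z)|\le|a_k-\omega'|$, (24) at $\omega'$ makes the left side of (23) at least $(1+\delta)/(1+\delta/2)-o(1)>1$. This contradiction proves Theorem 1(b). ∎

### 6.3 Other networks

Test vectors in (1) show how much worse other couplings can be.

**One strong link.** Suppose $S_{ij}\ge p$ for some $i\ne j$ and a fixed $p\in(0,1)$. The vector with entries $1$ at $i$ and $p$ at $j$ gives

$$\mu_*\ge\frac{1-g(1-p^2)}{1+p^2}.$$

Trapped eigenstates therefore persist for every fixed $g<1/(1-p^2)$, strictly beyond the BRP threshold.

**Nested blocks.** Following the extension suggested in [1], arrange the sectors in groups of fixed size $n$. Spread a fraction $p$ of the coupling uniformly within groups and the rest uniformly over all sectors. The indicator of a group gives $\mu_*\ge n^{-1/3}-g(1-p)$. The threshold thus diverges as $p\to1$.

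**Lattices.** Let $S$ be the simple random walk on a cubic torus of dimension $D$. A smooth bump of width $\ell$ gives $\mu_*\ge c\ell^{-D/3}-Cg\ell^{-2}$. For $D\le5$ there are trapped eigenstates at every fixed $g$.

## 7 Conclusion

For $0<d<1$, delocalization of all BRP eigenstates sets in at $\Gamma=(6\log P/M)^{1/3}$. This exceeds the bulk scale $\Gamma\sim1/M$ of [1] by a factor $M^{2/3+o(1)}$, and no transitive Gaussian network lowers it. The states responsible lie beyond the edge of the semicircle, so there is no conflict with the bulk form factor computed in [1].

These states do affect thermalization. If an eigenvector $v$ has $w_o(v)=q$, then the initial state $\Pi_ov/\sqrt q$ is found in sector $o$ with long-time average probability at least $q^2$. In the BRP model with fixed $\lambda$ and $\gamma>1+d/3$, there is whp such an initial state for which this probability is $1-o(1)$.

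We have shown that a trapped eigenstate exists within $o(\varepsilon^2)$ of the extreme energy, but not that the extreme eigenvector itself is trapped. For networks other than the BRP one with $\mu_*\to0$, we have shown only that states within $o(\varepsilon^2)$ of the extreme energy have vanishing weight in each sector. Their spatial extent, and the case of non-Gaussian couplings, are not addressed here.
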